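# GENERALIZED CROSS VALIDATION FOR THE SLOPE IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the functional linear model, the amount of smoothing is often chosen by generalized cross validation (GCV), which aims at prediction, and the fitted slope is then interpreted. We study when this practice is consistent, for Gaussian errors, an injective covariance operator and a search over all fits with at most $d_n$ degrees of freedom, $\sqrt n\le d_n=o(n)$. For principal components regression on Gaussian curves there is a dichotomy. Let $V_K$ be the sum of the inverses of the first $K$ eigenvalues. GCV estimates every square integrable slope consistently if and only if $V_{K+1}/V_K$ is bounded; otherwise its worst asymptotic probability of failure is exactly $0.288\ldots$ The condition is also sufficient for bounded curves and, with eigenvalues taken relative to the penalty, for penalized splines with a slope in the Sobolev space of the penalty. For Gaussian curves whose ratio of successive eigenvalues tends to $R$, the conditional $q$th moment of the error of either estimator tends to zero if $R^q<e/2$ and is unbounded if $R^q>e/2$. In contrast, the spline tuned by marginal likelihood converges to such a Sobolev slope in all conditional moments, for every design with a finite second moment.

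*Key words and phrases:* Consistency, functional linear model, generalized cross validation, marginal likelihood, ordered smoothers, principal components regression, splines.

## 1. Introduction

When a concentration is regressed on an absorbance spectrum, or a crop yield on a temperature record, the analyst usually wants both a prediction rule and a picture of the parts of the curve that matter. In the *functional linear model*

$$Y=\int_0^1\alpha(t)X(t)\,dt+\varepsilon, \tag{1}$$

both are read from an estimate of the slope $\alpha$. This estimate depends on a tuning parameter, commonly selected by a criterion built for prediction, such as the generalized cross validation (GCV) of Craven and Wahba (1979). Since the covariance operator of $X$ is compact, good prediction need not imply a good estimate of $\alpha$.

The difficulty is visible in Cardot, Ferraty and Sarda (2003), who study a penalized spline estimator and a smoothed principal components regression (PCR). In their simulations GCV predicts almost as well as the best tuning, but a few samples give very large errors for the slope. They suggest that the occasional undersmoothing described by Wahba and Wang (1995) is responsible. Our goal is to determine when such errors disappear as the sample grows.

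Rates for the slope with deterministic tuning are given by Hall and Horowitz (2007) and Yuan and Cai (2010). Comte and Johannes (2012) and Hörmann and Kidziński (2015) construct data-driven rules that use the empirical covariance operator explicitly. For GCV itself, Crambes, Kneip and Sarda (2009) prove optimality in the prediction error. More is known for inverse problems with a fixed operator and polynomially decreasing eigenvalues. There Lukas (1993) studies the minimizer of the expected GCV criterion, Li and Werner (2020) obtain optimal rates for the unbiased estimate of the prediction risk, and Jahn and Kirilin (2025) treat GCV for spectral cut-off. The instability of risk estimates in ill-posed problems is discussed by Cavalier and Golubev (2006) and Lucka et al. (2018). To our knowledge, no necessary and sufficient condition for the consistency of GCV for the slope is available, even for a fixed operator.

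We give such a condition for PCR on Gaussian curves, with arbitrary eigenvalues. It allows geometric decay but excludes anything faster, for instance the squared exponential covariance. Convergence in mean square is lost much earlier, at the geometric ratio $\sqrt{e/2}\approx1.166$, and this threshold is the same for splines. The main tool is a bound on the probability of undersmoothing that holds for every design and has a sharp exponent (Lemma 6.3). It combines the ordered smoothers of Kneip (1994) with the random walk description of overfitting due to Shibata (1976) and Woodroofe (1982).

We also consider the marginal likelihood criterion of Wahba (1985). Reiss and Ogden (2009) find criteria of this kind more stable than GCV in functional regression, and Szabó, van der Vaart and van Zanten (2013) give rates in a sequence model with polynomial weights. We show that it gives a consistent spline estimate of a Sobolev slope, whatever the decay of the eigenvalues and whatever the eigenfunctions.

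Notations and the condition on the eigenvalues are introduced in Section 2. Section 3 deals with PCR and Section 4 with penalized splines. Moments of the error are studied in Section 5, which also contains examples. All proofs are gathered in Section 6.

## 2. The Model and the Selection Rules

Let $H_0=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|=\|\cdot\|_0$. For an integer $m\ge1$, let $H_m$ be the Sobolev space with norm $\|\beta\|_m^2=\|\beta\|^2+\|\beta^{(m)}\|^2$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying (1). The first assumption below is in force throughout.

(H.1) $X$ is centered, $E\|X\|^2<\infty$, and the covariance operator $\Gamma$ is injective. The error is $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ unknown.

(H.2) $E(\|X\|^2\langle X,\beta\rangle^2)\le C_1E\langle X,\beta\rangle^2$ for all $\beta\in H_0$.

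(H.3) $X$ is Gaussian.

Injectivity is the condition for $\alpha$ to be identifiable in $H_0$. Assumption (H.2) holds under (H.3), and also when $\|X\|$ is bounded, as in Cardot, Ferraty and Sarda (2003).

The *PCR estimator* with $K\ge0$ components is the least squares estimator on the span of the first $K$ eigenfunctions of $n^{-1}\sum X_i\otimes X_i$, with $K$ at most the rank of this operator. The *penalized spline estimator* of order $m\ge1$ solves

$$\min_{\beta\in H_m}\ \frac1n\sum_{i=1}^n(Y_i-\langle\beta,X_i\rangle)^2+\rho\|\beta\|_m^2, \tag{2}$$

the values $\rho=0$ and $\rho=\infty$ being understood as limits. It differs from the estimator of Cardot, Ferraty and Sarda in that the number of knots is unlimited and polynomials are also penalized.

If $\mathbf H$ is the hat matrix of a fit and $\mathbf Y=(Y_1,\dots,Y_n)'$, the two criteria are

$$\mathrm{GCV}=\frac{|(\mathbf I-\mathbf H)\mathbf Y|^2}{(1-n^{-1}\mathrm{tr}\,\mathbf H)^2},\qquad \mathrm{GML}=\frac{\mathbf Y'(\mathbf I-\mathbf H)\mathbf Y}{\det(\mathbf I-\mathbf H)^{1/n}}, \tag{3}$$

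where $|\cdot|$ is the Euclidean norm. GML is the marginal likelihood criterion with $\sigma$ profiled out, and is used only for splines. To keep away from interpolation, fix a sequence with $\sqrt n\le d_n=o(n)$ and call a fit *admissible* if $\mathrm{tr}\,\mathbf H\le d_n$. Each criterion is minimized over all admissible fits, ties being resolved in favor of the smoothest. We write $\hat\alpha$ for the selected estimator.

To treat both estimators together, we put $m=0$ for PCR and always suppose that $\alpha\in H_m$. Let $T$ be the operator on $H_m$ defined by $\langle T\beta,\beta'\rangle_m=\langle\Gamma\beta,\beta'\rangle$. It is injective and nuclear. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\dots>0$ and its eigenfunctions, orthonormal in $H_m$, by $e_j$. For $m=0$ these are the eigenelements of $\Gamma$. For $m\ge1$ the $\mu_j$ are the eigenvalues that govern prediction in Cai and Yuan (2012).

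**Condition 1.** The numbers $V_K=\sum_{j\le K}\mu_j^{-1}$ satisfy $\sup_{K\ge1}V_{K+1}/V_K<\infty$.

For PCR on known components, $\sigma^2V_K/n$ is the asymptotic variance. Condition 1 thus says that one more component never multiplies the variance by more than a constant. It holds whenever $\mu_j/\mu_{j+1}$ is bounded, and it allows multiple eigenvalues.

## 3. Principal Components Regression

Let $z_1,z_2,\dots$ be independent standard normal variables and put

$$p_0=P(z_1^2+\dots+z_d^2>2d\ \text{ for some }d\ge1)=0.288\ldots \tag{4}$$

This is the limiting probability that Akaike's criterion overfits in a long sequence of nested models (Shibata (1976), Woodroofe (1982)).

**Theorem 3.1.** *Let $\hat\alpha$ be the PCR estimator selected by GCV, and assume* (H.1).

(i) *For every $\alpha\in H_0$ and $x>0$, $\limsup_nP(\|\hat\alpha-\alpha\|>x)\le p_0$.*

(ii) *Under* (H.2) *and Condition* 1, *$\|\hat\alpha-\alpha\|\to0$ in probability for every $\alpha\in H_0$.*

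(iii) *If* (H.3) *holds and Condition* 1 *fails, there is an $\alpha\in H_0$ such that $\limsup_nP(\|\hat\alpha-\alpha\|>x)=p_0$ for every $x>0$.*

**Corollary 3.1.** *Under* (H.1) *and* (H.3), *PCR tuned by GCV is consistent for every slope in $H_0$ if and only if Condition* 1 *holds. It is inconsistent for some slope whenever $\mu_j^{1/j}\to0$.*

The last assertion holds because Condition 1 implies $\mu_j^{-1}\le V_j\le C^j$.

**Remark 1.** One has $\mu_j^{1/j}\to0$ when the covariance function is entire (Little and Reade (1984)), for instance for $\exp\{-(s-t)^2\}$. In (iii) the error is not even bounded in probability, although the prediction error on the sample tends to zero (see the proof of Lemma 6.5).

**Remark 2.** The smooth PCR of Cardot, Ferraty and Sarda (2003) projects $\hat\alpha$ on a space of splines with equispaced knots. This projection is a contraction of $H_0$, so (i) and (ii) remain true after smoothing, provided the number of knots tends to infinity.

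## 4. Penalized Splines

For splines the slope is smoother than the loss requires, which leaves a little room beyond Condition 1.

**Theorem 4.1.** *Let $\hat\alpha$ be the spline estimator selected by GCV, with $m\ge1$ and $\alpha\in H_m$, and assume* (H.1).

(i) *Under* (H.2) *and Condition* 1, *$\|\hat\alpha-\alpha\|\to0$ in probability.*

(ii) *The same conclusion holds under* (H.3) *if $\liminf\mu_j/\mu_{j+1}>1$, $\log(\mu_j/\mu_{j+1})=o(\log j)$, and $\sum_{i>j}\|e_i\|^2=O(j^{-c})$ for some $c>0$.*

(iii) *Suppose that* (H.3) *holds and that, for some $c,p>0$ and all large $j$, $\mu_j/\mu_{j+1}\ge j^c$ and $|\langle\alpha,e_j\rangle_m|\ge j^{-p}$. Then $\|\hat\alpha-\alpha\|$ is not bounded in probability. This is also true for PCR, with $m=0$.*

Write $E_X$ and $P_X$ for expectation and probability given $X_1,\dots,X_n$, and put $M_n(q)=E_X\|\hat\alpha-\alpha\|^q$. The next result shows that the failure in (iii) is due to the criterion.

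**Theorem 4.2.** *Let $\hat\alpha$ be the spline estimator selected by GML, with $m\ge1$ and $\alpha\in H_m$. Under* (H.1) *alone, $M_n(q)\to0$ in probability for every $q>0$.*

**Remark 3.** GCV charges for a decrease of $\rho$ only through the degrees of freedom that it adds. When the eigenvalues are far apart, a very large decrease costs little. GML charges for it once for every component already in the fit, and the number of these tends to infinity; see (16).

## 5. Moments and Examples

Consistency in probability does not exclude rare errors large enough to dominate the mean.

**Theorem 5.1.** *Let $\hat\alpha$ be either estimator, selected by GCV. Assume* (H.1) *and* (H.3), *and let $\alpha\in H_m$ and $q>0$.*

(i) *If $\limsup(\mu_j/\mu_{j+1})^q<e/2$, then $M_n(q)\to0$ in probability.*

(ii) *If $\liminf(\mu_j/\mu_{j+1})^q>e/2$, then $M_n(q)\to\infty$ in probability along a subsequence. For PCR this holds along the whole sequence.*

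Statement (ii) applies to every slope, including $\alpha=0$. For PCR on Brownian curves, the design simulated by Cardot, Ferraty and Sarda (2003), the ratio tends to one and all moments converge.

The situation changes for smoother curves. As a simple model of a spectrum, take white noise on $[0,1]$, extend it by reflection, and blur it with a symmetric kernel of scale $w$. The eigenfunctions of $\Gamma$ are the functions $\cos k\pi t$, $k\ge0$, and the eigenvalue $\lambda_{k+1}$ is the squared Fourier transform of the kernel at $k\pi$. The cosines are also an orthogonal basis of $H_1$, so that $\mu_{k+1}=\lambda_{k+1}/(1+\pi^2k^2)$ for $m=1$. Table 1 gives the conclusions for PCR and for the spline with $m=1$. The slope is $\alpha(t)=t^2$, whose cosine coefficients are of exact order $k^{-2}$.

Table 1. Behavior of GCV for blurred white noise. Here $w_0=(1-\log2)/(4\pi)\approx0.0244$.

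| Kernel | $\lambda_{k+1}$ | Error in probability | $M_n(2)$ |
|---|---|---|---|
| Laplace | $(1+\pi^2w^2k^2)^{-2}$ | tends to 0 | tends to 0 |
| Lorentzian, $w<w_0$ | $e^{-2\pi wk}$ | tends to 0 | tends to 0 |
| Lorentzian, $w>w_0$ | $e^{-2\pi wk}$ | tends to 0 | unbounded |
| Gaussian | $e^{-\pi^2w^2k^2}$ | unbounded | unbounded |

In all four cases the spline selected by GML satisfies $M_n(2)\to0$.

**Remark 4.** Some questions are left open. We have no necessary and sufficient condition for splines with arbitrary eigenvalues, and the boundary case of Theorem 5.1 is not decided. All the proofs use the normality of the errors.

## 6. Proofs

The minimizers of (3) do not change when $\mathbf Y$ is rescaled, so we take $\sigma=1$. The letters $c$ and $C$ denote positive constants, and $n$ is always large enough.

Define $Z_i\in H_m$ by $\langle Z_i,\beta\rangle_m=\langle X_i,\beta\rangle$, and let $T_n=n^{-1}\sum Z_i\otimes Z_i$. Then $\|Z_i\|_m\le\|X_i\|$ and $ET_n=T$. Let $s_1\ge s_2\ge\dots\ge0$ be the eigenvalues of $nT_n$, with an orthonormal basis of eigenfunctions $\hat e_j$, and let $a_j=\langle\alpha,\hat e_j\rangle_m$. In the corresponding eigenbasis $u_1,\dots,u_n$ of the Gram matrix $(\langle Z_i,Z_{i'}\rangle_m)$, the coordinates of $\mathbf Y$ and the estimators are

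$$y_j=\theta_j+z_j,\quad\theta_j=\sqrt{s_j}\,a_j,\qquad\hat\alpha_h=\sum_{j:\,s_j>0}h_jy_js_j^{-1/2}\hat e_j. \tag{5}$$

Given the curves, $z_1,\dots,z_n$ are independent standard normal. The *filter* $h$ is $h_j=\mathbf 1\{j\le K\}$ for PCR, and $h_j=\tau s_j/(1+\tau s_j)$ with $\tau=1/(n\rho)$ for splines. In each family the filters are totally ordered, and $h_j$ is nonincreasing in $j$. The selected filter is $\hat h$. Put

$$B(h)=\sum_j(1-h_j)^2\theta_j^2,\qquad\mathrm{RSS}(h)=\sum_j(1-h_j)^2y_j^2,\qquad\hat V_K=\sum_{j\le K}s_j^{-1},$$

with $\hat V_K=0$ for $K\le0$. Let $\Lambda=(1-d_n/n)^{-1}$, which tends to one.

We record three elementary facts. First, $T_n\to T$ in norm almost surely. Hence $s_j/n\to\mu_j$ for each $j$, and

$$b_n(\rho):=\langle\rho(T_n+\rho)^{-1}\alpha,\alpha\rangle_m\to b(\rho):=\langle\rho(T+\rho)^{-1}\alpha,\alpha\rangle_m. \tag{6}$$

These functions are continuous and nondecreasing on $(0,\infty)$, and $b(0+)=0$ because $T$ is injective.

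Second, uniformly over admissible filters,

$$\mathrm{RSS}(h)=n+B(h)+o_P(n). \tag{7}$$

Indeed, summation by parts bounds $|\sum(1-h_j)^2\theta_jz_j|$ by $\max_k|\sum_{j\ge k}\theta_jz_j|=O_P(\sqrt n)$. Also $\sum h_jz_j^2$ is bounded by its value at the largest admissible filter, which is $O_P(d_n)$.

Third, for admissible $h\le h^*$, expanding the denominators in (3) shows that $\mathrm{GCV}(h)-\mathrm{GCV}(h^*)$ has the sign of

$$\mathrm{RSS}(h)-\mathrm{RSS}(h^*)-2\nu\,\frac{\mathrm{RSS}(h^*)}n\sum_j(h_j^*-h_j),\qquad\text{for some }\nu\in[1,\Lambda^2]. \tag{8}$$

For an admissible filter, let $\bar h=n^{-1}\sum h_j$ and

$$c_j=\frac{1-h_j}{1-\bar h}\in[0,\Lambda],\qquad t(h)=\sum_{j=1}^n(c_j-1)^2=\sum_{j=1}^nc_j^2-n.$$

Then $\sum c_j=n$ and $\mathrm{GCV}(h)=\sum c_j^2y_j^2$.

**Lemma 6.1.** *If $h\le h'$ are admissible, then $|c'-c|^2\le t(h')-t(h)$.*

**Proof.** The sequence $c_j'-c_j$ has sum zero, and is first nonpositive and then nonnegative. This is clear for PCR. For splines it holds because $c_j'/c_j$ is proportional to $(1+\tau s_j)/(1+\tau's_j)$, which is nondecreasing in $j$. Since $c_j$ is nondecreasing, $\sum(c_j'-c_j)c_j\ge0$, and this is the assertion. ∎

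In particular, the vector $c$ is a continuous function of $t(h)$. Below, $\|\cdot\|_{\psi_1}$ is the Orlicz norm associated with $e^x-1$.

**Lemma 6.2.** *Let $W$ be a continuous process on a compact subset of $[0,\infty)$, with $\|W_t-W_{t'}\|_{\psi_1}\le L|t-t'|^{1/2}$ and $L\ge1$. Suppose that $Ee^{\xi W_t}\le Ae^{\xi g't}$ for all $t$, where $0<\xi\le1$ and $0\le g'<g$. Then, for $0<\epsilon<1$ and real $x$,*

$$P\{\sup_t(W_t-gt)\ge x\}\le CL^2(Ae^{-\xi x})^{1-\epsilon},$$

*where $C$ depends only on $\epsilon$ and a lower bound for $\xi(g-g')$.*

**Proof.** Cut the half line into intervals $[k\eta,(k+1)\eta]$. By the chaining bound for Orlicz norms (van der Vaart and Wellner (1996), Corollary 2.2.5), the oscillation of $W$ on one interval has $\psi_1$ norm at most $C'L\sqrt\eta$. Choose $\eta$ to make this equal to $\epsilon$. Compare $W_t$ with its value at the first index point of the interval. Hölder's inequality gives

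$$E\exp\{(1-\epsilon)\xi\sup(W_t-gt)\}\le2\,(Ae^{-\xi(g-g')k\eta})^{1-\epsilon},$$

the supremum being over the $k$th interval. Sum over $k$ and apply Markov's inequality. ∎

For $0<\delta<1/4$ and $s_k>0$, let $h^{[k]}$ be the PCR filter with $k-1$ components, or the spline filter with $\tau=\delta/s_k$. Then $h_j^{[k]}\le\delta$ for $j\ge k$. Put $B_k=B(h^{[k]})$, so that $B_k\le s_k\|\alpha\|_m^2/\delta$, and let

$$\hat K=\#\{j:\hat h_j\ge1-\delta\}.$$

For PCR this is the selected dimension. For splines, $\hat K<K$ implies $\hat\tau\le1/(\delta s_K)$.

**Lemma 6.3.** *For each $0<\gamma<\frac12\log(e/2)$ there are $\delta\in(0,1/4)$ and $C$, depending only on $\gamma$, with the following property. If $d_n\le\delta n$, then for every design, every $\alpha$ and all $k\le K$ with $s_k>0$, the GCV choice satisfies*

$$P_X(\hat K\ge K)\le C\exp\{B_k-\gamma(K-k+1)\}. \tag{9}$$

**Proof.** Write $h^0=h^{[k]}$, $B=B_k$ and $d=K-k+1$. We consider the admissible filters with $h_K\ge1-\delta$. They all exceed $h^0$, so we may suppose that $h^0$ is admissible. Index them by $t=t(h)-t(h^0)$, and put

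$$r_j=(c_j^0)^2-c_j^2,\qquad W_t=\sum_jr_j(z_j^2-1+2\theta_jz_j).$$

We have $\sum r_j=-t$. Both $c_j$ and $c_j^0$ are at most $\Lambda(1-h_j^0)$, so that $|r_j|\le\Lambda^2(1-h_j^0)^2$. Therefore

$$\mathrm{GCV}(h^0)-\mathrm{GCV}(h)\le W_t-t+\Lambda^2B,$$

and $\hat K\ge K$ implies $\sup(W_t-t)\ge-\Lambda^2B$.

For two such filters, $|c_j^2-c_j'^2|\le2\Lambda(1-h_j^0)|c_j-c_j'|$. Since $(1-h_j^0)|\theta_j|\le\sqrt B$, Bernstein's inequality and Lemma 6.1 give the increment condition of Lemma 6.2 with $L=C(1+\sqrt B)$.

We now bound the Laplace transform. For $|x|\le1$,

$$\log E\,e^{x(z^2-1+2\theta z)/4}\le\phi(x)+x^2\theta^2/4,\qquad\phi(x)=-\tfrac12\log(1-x/2)-x/4.$$

The power series of $\phi$ starts at order two and has positive coefficients. A direct computation gives

$$\phi(2D-D^2)=D^2/4-f(D),\qquad f(D)=\tfrac12\{D+\log(1-D+D^2/2)\}.$$

Here $f'(D)=D^2/(4-4D+2D^2)$, so $f$ increases on $[0,1]$ from $0$ to $\frac12\log(e/2)$.

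Put $D_j=|c_j-c_j^0|/\Lambda$. As $c_j/\Lambda$ and $c_j^0/\Lambda$ lie in $[0,1]$, we have $|r_j|/\Lambda^2\le2D_j-D_j^2$. Lemma 6.1 gives $\sum D_j^2\le t/\Lambda^2$. For $k\le j\le K$ we have $D_j\ge(1-\delta)/\Lambda-\delta\ge1-3\delta$. With $\xi=(1-\epsilon)/(4\Lambda^2)$ it follows that

$$\log E_Xe^{\xi W_t}\le(1-\epsilon)^2\sum_j\Big\{\frac{D_j^2}4-f(D_j)\Big\}+\frac B4\le(1-\epsilon)\xi t-(1-\epsilon)^2f(1-3\delta)\,d+\frac B4.$$

Lemma 6.2, with $g=1$ and $g'=1-\epsilon$, bounds the probability by

$$C(1+B)\exp\{B/2-(1-\epsilon)^3f(1-3\delta)\,d\}.$$

It remains to take $\epsilon$ and $\delta$ small. ∎

From now on $\gamma$ and $\delta$ are as in Lemma 6.3.

**Lemma 6.4.** *Let $k_1\le K$ and $s_K>0$. If*

$$\gamma\sum_{j=k_1}^Ks_j^{-1}\ge\frac4\delta\,b_n\Big(\frac{s_{k_1}}{n\delta}\Big),$$

*then the GCV choice satisfies $P_X(\hat K\ge K+r)\le Ce^{-\gamma r}$ for all integers $r\ge0$.*

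**Proof.** Let $\pi_{k_1}=1/s_{k_1}$, and $\pi_k=1/s_k-1/s_{k-1}$ for $k_1<k\le K$. These weights are nonnegative and $\sum\pi_k(K-k+1)=\sum_{j=k_1}^Ks_j^{-1}$.

Put $\tau_k=\delta/s_k$. For both estimators, $B_k\le2\sum_js_ja_j^2/(1+\tau_ks_j)^2$. Comparison with an integral gives, for $s\ge0$,

$$\delta\sum_k\frac{\pi_ks}{(1+\tau_ks)^2}\le\frac{\tau_{k_1}s}{(1+\tau_{k_1}s)^2}+\int_{\tau_{k_1}}^\infty\frac{s\,d\tau}{(1+\tau s)^2}\le\frac2{1+\tau_{k_1}s}.$$

Hence $\sum\pi_kB_k\le(4/\delta)\,b_n(s_{k_1}/(n\delta))$. Some $k\le K$ therefore satisfies $B_k\le\gamma(K-k+1)$, and we apply (9) with this $k$. ∎

Let $v(h)=\hat V_K$ for PCR and $v(h)=\tau$ for splines, and write $\hat v=v(\hat h)$.

**Lemma 6.5.** *For either criterion and all $x,\epsilon>0$,*

$$\limsup P(\|\hat\alpha-\alpha\|>x)\le\limsup P(\hat v>\epsilon)+C\epsilon/x^2.$$

*If $\hat v\to0$ in probability and $E_X\hat v^{q'/2}=O_P(1)$ for some $q'>q$, then $M_n(q)\to0$ in probability.*

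**Proof.** We first show that $B(\hat h)=o_P(n)$. Both criteria are at least RSS. Compare $\hat h$ with the filter $h^0$ given by a fixed $K$ or a fixed $\rho>0$, which is eventually admissible. We have $\mathrm{GCV}(h^0)\le\Lambda^2\mathrm{RSS}(h^0)$, and $B(h^0)$ is at most $s_{K+1}\|\alpha\|^2$ or $n\rho\|\alpha\|_m^2$. The numerator of GML is $n$ times the minimum in (2), so that

$$\mathrm{GML}(h^0)\le(|z|^2+n\rho\|\alpha\|_m^2)\exp\{\mathrm{tr}\,T_n/(n\rho)\}.$$

As $K$ and $\rho$ are arbitrary, $\mathrm{RSS}(\hat h)\le n+o_P(n)$, and (7) gives the claim. Since $\sum\hat h_j^2z_j^2=o_P(n)$, the prediction error on the sample also tends to zero.

The bias term $\alpha-\sum\hat h_ja_j\hat e_j$ has norm at most $\|\alpha\|_m$. Splitting the spectrum of $T_n$ at any $\rho>0$ bounds its squared norm by $2b_n(\rho)+B(\hat h)/(n\rho)$. By (6) it tends to zero in probability.

For the noise term, let $N(x)=\sup_{v(h)\le x}\|\sum h_jz_js_j^{-1/2}\hat e_j\|$. We claim that $E_XN(x)^p\le C_px^{p/2}$ for all $p>0$. For PCR the supremum is attained at the largest $K$, and the claim is immediate. For splines,

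$$N(x)\le\int_0^x\Big\|\sum_j\frac{\sqrt{s_j}}{(1+\tau s_j)^2}z_j\hat e_j\Big\|\,d\tau.$$

The Gaussian vector in the integral has second moment at most $\kappa/\tau$, where $\kappa=\sum_j\|\hat e_j\|^2$. This is the squared Hilbert–Schmidt norm of the embedding of $H_m$ in $H_0$, a finite constant. Minkowski's inequality proves the claim, and the first assertion follows.

For the second, take $q<q''<q'$. We have

$$E_XN(\hat v)^{q''}\le E_XN(1)^{q''}+\sum_{l\ge0}E_X[N(2^{l+1})^{q''}\mathbf 1\{\hat v>2^l\}].$$

Since $P_X(\hat v>2^l)\le2^{-lq'/2}E_X\hat v^{q'/2}$, Hölder's inequality with a large exponent on $N$ shows that this is $O_P(1)$. Thus $M_n(q'')=O_P(1)$. We conclude with

$$M_n(q)\le x^q+M_n(q'')^{q/q''}P_X(\|\hat\alpha-\alpha\|>x)^{1-q/q''}.\qquad∎$$

Now fix $\epsilon>0$ and an integer $r\ge1$. Let $K_*$ be the largest $K$, not exceeding the rank of $T_n$, such that $\hat V_K\le\epsilon$. Given $\zeta>0$, choose a fixed $k_1$ with $(4/\delta)b(\mu_{k_1}/\delta)<\gamma\zeta/2$. As $\hat V_{k_1}\to0$, Lemma 6.4 shows that, almost surely for large $n$,

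$$\hat V_{K_*-r}\ge\zeta\quad\Longrightarrow\quad P_X(\hat v>\epsilon/\delta)\le P_X(\hat K\ge K_*)\le Ce^{-\gamma r}. \tag{10}$$

On the other hand,

$$\hat V_{K_*-r}<\epsilon/2\quad\Longrightarrow\quad s_{K_*+1}\le A_0:=2(r+1)/\epsilon. \tag{11}$$

Indeed, either $s_{K_*+1}=0$, or $\epsilon/2<\hat V_{K_*+1}-\hat V_{K_*-r}\le(r+1)/s_{K_*+1}$.

**Proof of Theorem 3.1 (i).** When $\hat V_{K_*-r}\ge\epsilon/2$ we use (10). Otherwise (11) and (6) give

$$\sum_{j>K_*}\theta_j^2\le2A_0\,b_n(A_0/n)\to0.$$

Then (9) yields $P_X(\hat K\ge K_*+r)\le Ce^{-\gamma r}$. By (7) and (8), the event $\hat K=K_*+d$ with $1\le d<r$ requires $\sum_{j=K_*+1}^{K_*+d}y_j^2\ge2d-o_P(1)$. The means of these $y_j$ tend to zero, so the union of these events has conditional probability at most $p_0+o_P(1)$.

In both cases $P_X(\hat v>\epsilon/\delta)\le p_0+Ce^{-\gamma r}+o_P(1)$. Let $r\to\infty$, apply Lemma 6.5, and let $\epsilon\to0$. ∎

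**Proof of Theorems 3.1 (ii) and 4.1 (i).** In view of (10) and Lemma 6.5, it is enough to show that for every $0<\eta<1/(2A_0)$ there is a $\zeta>0$ with

$$\limsup P(\hat V_{K_*-r}<\zeta)\le12C_1\eta.$$

Let $C_0$ be the supremum in Condition 1. For $0\le l\le3r$, put $\eta_l=\eta(2C_0)^{-l}$ and let $K_l$ be the largest $K$ with $V_K\le n\eta_l$. Then $V_{K_l}>n\eta_l/C_0$. Consider the disjoint blocks $J_l=\{j:K_{l+1}<j\le K_l\}$, $0\le l<3r$, and the weights $\omega_j=1/(n\mu_j)$. On these blocks $\omega_j\le\eta$, and $\Omega_l:=\sum_{j\in J_l}\omega_j\ge\eta_{3r}$.

Let $p_{ji}=\langle e_j,\hat e_i\rangle_m^2$, an array whose rows and columns sum to one. Say that $i$ is *close* to $j$ if $|s_i-n\mu_j|\le n\mu_j/2$, and let $\chi_j$ be the sum of $p_{ji}$ over the other $i$. Then $\chi_j\le4\|(T_n-T)e_j\|_m^2/\mu_j^2$. By (H.2), $E\chi_j\le4C_1\omega_j\le4C_1\eta$.

Suppose that $\hat V_{K_*-r}<\zeta\le\epsilon/2$. By (11), no $i>K_*$ is close to an index $j$ of the blocks. If $i$ is close to $j$, then $\omega_j\le3/(2s_i)$. Separate the indices $i$ that are not close to $j$, the close ones with $i\le K_*-r$, and the at most $r$ remaining ones. This gives

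$$3r=\sum_l\sum_{j\in J_l}\frac{\omega_j}{\Omega_l}\sum_ip_{ji}\le\sum_l\sum_{j\in J_l}\frac{\omega_j}{\Omega_l}\chi_j+\frac{3\zeta}{2\eta_{3r}}+r.$$

Choose $\zeta$ so that the middle term is at most $r$. The first term must then be at least $r$, while its expectation is at most $12rC_1\eta$. Markov's inequality ends the proof. ∎

Under (H.3) we use two classical bounds for Gaussian matrices. Let $\Xi_J$ be the $n\times J$ matrix of the scores $\langle Z_i,e_j\rangle_m/\sqrt{\mu_j}$, $j\le J$. If $J=o(n)$ then, with probability tending to one (Davidson and Szarek (2001), Theorem II.13),

$$\Xi_J'\Xi_J\ge(n/2)\mathbf I,\qquad\text{and hence }s_j\ge n\mu_j/2\text{ for }j\le J. \tag{12}$$

Let $\mathbf G_k$ be the Gram matrix of the projections of the $Z_i$ on the span of $e_k,e_{k+1},\dots$ The min-max principle and Chevet's inequality (Gordon (1985)) give, in operator norm,

$$s_k\le\|\mathbf G_k\|,\qquad E\|\mathbf G_k\|^{1/2}\le(n\mu_k)^{1/2}+\Big(\sum_{j\ge k}\mu_j\Big)^{1/2}. \tag{13}$$

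Moreover $s_n>0$ almost surely. We also recall that $P(\chi_d^2\le xd)\le(ex)^{d/2}$.

**Proof of Theorem 3.1 (iii).** As Condition 1 fails, there are $K_l\to\infty$ with $\mu_{K_l+1}V_{K_l}\le8^{-l}$. Put $n_l=\lceil4^lV_{K_l}\rceil$. We draw the slope at random, independently of the curves and errors:

$$\alpha=\sum_l(l/n_l)^{1/2}\sum_{j\le K_l}g_{lj}\,\mu_j^{-1/2}e_j,$$

where the $g_{lj}$ are independent standard normal. Then $E\|\alpha\|^2\le\sum l4^{-l}<\infty$.

Write $n=n_l$, $K=K_l$, and let $l\to\infty$. By the Cauchy–Schwarz inequality, $K^2\le V_K\,\mathrm{tr}\,\Gamma=o(n)$. By (12) and (13), $s_K\to\infty$ and $\|\mathbf G_{K+1}\|\to0$ in probability.

Let $\mathbf U=(u_1,\dots,u_K)$ and let $\Pi$ be the projection on the column space of $\Xi_K$. The eigenvalue equation of the Gram matrix gives

$$(\mathbf I-\Pi)\mathbf U\,\mathrm{diag}(s_1,\dots,s_K)=(\mathbf I-\Pi)\mathbf G_{K+1}\mathbf U,$$

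so that $\|(\mathbf I-\Pi)\mathbf U\|\to0$. The $l$th term of $\alpha$ contributes $(l/n)\Xi_K\Xi_K'\ge(l/2)\Pi$ to the covariance of $\mathbf Y$ given the curves. Thus, for designs in an event of probability tending to one, $(y_1,\dots,y_K)$ is conditionally a centered Gaussian vector with covariance at least $(l/4)\mathbf I$. By Anderson's inequality,

$$P_X\Big(\sum_{j=k+1}^Ky_j^2\le3(K-k)\text{ for some }k<K\Big)\le\sum_{d\ge1}(12e/l)^{d/2}\to0.$$

Fix $0<\epsilon<1$ and an integer $r$. Given the curves and $\alpha$, the $y_j^2$ are independent and stochastically larger than the $z_j^2$. Hence there is a $d\le r$ with $\sum_{j=K+1}^{K+d}y_j^2>(2+\epsilon)d$, with probability at least

$$p_{r,\epsilon}=P(z_1^2+\dots+z_d^2>(2+\epsilon)d\text{ for some }d\le r).$$

By (7), $\mathrm{RSS}/n\to1$ for the fit with $K+d$ components. By (8) this fit is then preferred to all those with at most $K$ components, so that $\hat K>K$. Applying (7) and (8) again, to $K$ and $\hat K$, we get $\sum_{j=K+1}^{\hat K}y_j^2\ge1$. Therefore $\|\hat\alpha\|^2\ge1/s_{K+1}$ with probability at least $p_{r,\epsilon}-o(1)$.

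Choose $x_l\to\infty$ such that $x_l^2s_{K+1}\to0$ in probability. Since $\sup p_{r,\epsilon}=p_0$, we have $\liminf_lP(\|\hat\alpha\|>x_l)\ge p_0$. By Fatou's lemma, some fixed value of $\alpha$ satisfies $\limsup_lP(\|\hat\alpha\|>x_l\mid\alpha)\ge p_0$. Together with (i), this proves (iii). ∎

**Proof of Theorem 5.1 (i).** Condition 1 holds, so $\hat v\to0$ in probability by the proof above. Choose $q'>q$, $R_1>\limsup\mu_j/\mu_{j+1}$ and $\gamma<\frac12\log(e/2)$ such that $R_1^{q'/2}<e^\gamma$.

Let $k$ be the first index with $n\mu_k\le1$. Then $k\to\infty$, and $k=o(n)$ because $j\mu_j\to0$. By (13), $s_k$ and hence $B_k$ are $O_P(1)$. Since $\hat K\le2d_n$, (12) gives, with probability tending to one,

$$s_{\hat K+1}^{-1}\le2/(n\mu_{\hat K+1})\le2R_1^{(\hat K+2-k)_+}.$$

It follows from (9) that $E_Xs_{\hat K+1}^{-q'/2}=O_P(1)$.

For splines, $\hat v\le1/(\delta s_{\hat K+1})$ and Lemma 6.5 applies. For PCR, put $A=1+4\|\alpha\|^2/(\gamma\delta)$ and let $K$ be the first index with $\hat V_K\ge A$; if there is none, $\hat v\le A$. We have

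$$\hat v\le A+(\hat K-K+1)_+/s_{\hat K+1}.$$

By Lemma 6.4 with $k_1=1$, all conditional moments of $(\hat K-K+1)_+$ are bounded. Hölder's inequality and Lemma 6.5, with a slightly smaller $q'$, complete the proof. ∎

The remaining results on GCV use a relative perturbation bound, in the spirit of Jirak and Wahl (2020). Let $\Pi_i$ and $\hat\Pi_i$ be the projections on the first $i$ eigenfunctions of $T$ and $T_n$.

**Lemma 6.6.** *Assume* (H.3) *and $\liminf\mu_j/\mu_{j+1}>1$, and let $K\to\infty$ with $K^2=o(n)$. There is a fixed $i_0$ such that*

$$\max_{i\le K}\Big|\frac{s_i}{n\mu_i}-1\Big|+\max_{i_0\le i\le K}\|\hat\Pi_i-\Pi_i\|=O_P(K/\sqrt n).$$

*With suitable signs, the same bound holds for $\max_{i_0<i\le K}\|\hat e_i-e_i\|_m$. Moreover $\sum_{i>K}s_i\le Cs_K$ with probability tending to one.*

**Proof.** We have $\sum_{i>K}\mu_i\le C\mu_K$. Let $S=(T+\mu_K)^{-1/2}$ and $\eta=\|S(T_n-T)S\|$. Bounding by the Hilbert–Schmidt norm,

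$$E\eta^2\le n^{-1}E\|SZ_1\|_m^4\le3n^{-1}(\mathrm{tr}\,TS^2)^2\le CK^2/n.$$

For $i\le K$, the operator $T_n+\mu_i$ lies between $(1-\eta)(T+\mu_i)$ and $(1+\eta)(T+\mu_i)$. The min-max principle gives the bound on the eigenvalues. By inversion, $T_n(T_n+\mu_i)^{-1}$ and $T(T+\mu_i)^{-1}$ differ by at most $\eta/(1-\eta)$ in norm. For $i\ge i_0$, the $i$th and $(i+1)$th eigenvalues of the latter are separated by a constant. The Davis–Kahan theorem gives the bound on the projections, and hence on the eigenfunctions.

Finally, $\sum_{i>K}s_i/n\le\sum_{i>K}\langle T_ne_i,e_i\rangle_m$ by Ky Fan's inequality. The right side has mean $\sum_{i>K}\mu_i$ and relative variance at most $2/n$. ∎

**Proof of Theorem 4.1 (ii).** Let $k$ again be the first index with $n\mu_k\le1$. Now $k=O(\log n)$. As before $B_k=O_P(1)$, so (9) gives $\hat K\le k+O_P(1)$. By (12) and the assumption on the ratios, $\hat\tau\le k^{c/2}$ with probability tending to one.

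The bias term tends to zero by the proof of Lemma 6.5. Split the noise term at $l=\lfloor k/2\rfloor$. The squared norm of the first part is at most $\sum_{i\le l}z_i^2/s_i=O_P(\mu_{k-1}/\mu_l)=o_P(1)$. To the second part we apply the bound on $N(x)$, with $\kappa$ replaced by

$$\sum_{i>l}\|\hat e_i\|^2\le\sum_{i>l}\|e_i\|^2+\kappa\|\hat\Pi_l-\Pi_l\|=O_P(k^{-c}).$$

Its squared norm is thus $O_P(k^{-c/2})$. ∎

The two remaining lower bounds have a common preparation. Call $j$ *regular* if $\|e_j\|^2\ge j^{-2m-1}$. For $m=0$ every index is regular. For $m\ge1$, the squared singular values of the embedding of $H_m$ in $H_0$ are of exact order $j^{-2m}$. Ky Fan's inequality then gives $\sum_{i>j}\|e_i\|^2\ge cj^{1-2m}$, so infinitely many indices are regular.

Let $j\to\infty$ through regular indices, with $j\le K\le2j$ and $n\ge j^{2m+4}$. By Lemma 6.6 we may restrict attention to designs for which

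$$\|\hat e_j\|\ge j^{-m-1},\qquad n\mu_i/2\le s_i\le2n\mu_i\ \ (i\le K),\qquad\sum_{i>K}s_i\le Cs_K.$$

All the bounds below are uniform over these designs. For some $\vartheta<1$ we have $s_{i'}/s_i\le C\vartheta^{i'-i}$ when $i\le i'\le K$.

Let $h^*$ be the PCR filter with $K$ components, or the spline filter with $\tau=3/s_K$. It is admissible, since $\sum h_i^*\le K+C$. Also $\mathrm{RSS}(h^*)^{1/2}\le|z|+s_K^{1/2}\|\alpha\|_m$, so that $\mathrm{RSS}(h^*)\le n+o_P(n)$.

Consider a filter $h$ with $h_j<1/2$, and let $k<j$ be the number of its coefficients that are at least $1/2$. Then $h\le h^*$. For $i\le K$ we have $|h_i-\mathbf 1\{i\le k\}|\le C\vartheta^{|i-k|}$ and $1-h_i^*\le\min(1/4,C\vartheta^{K-i})$. Consequently, for $k<i\le K$,

$$\sum_{i'}(h_{i'}^*-h_{i'})\le K-k+C,\qquad(1-h_i)^2-(1-h_i^*)^2\ge\max\{\tfrac3{16},\,1-C\vartheta^{i-k}-C\vartheta^{K-i}\}. \tag{14}$$

For $A\ge1$, let $\mathcal E=\{\hat h_j\ge1/2,\ 1/A\le|y_j|\le A\}$ and suppose that $A|\theta_j|\le1/2$. Changing the sign of $y_j$ affects neither $\hat h$ nor $\mathcal E$. On $\mathcal E$ it changes the density by a factor at most $e$, and it moves $\hat\alpha$ by at least $\|\hat e_j\|/(A\sqrt{s_j})$. One of the two values of $\hat\alpha$ is at least half this distance from $\alpha$. Hence

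$$P_X\Big(\|\hat\alpha-\alpha\|\ge\frac{j^{-m-1}}{2A\sqrt{s_j}}\Big)\ge\frac14P_X(\mathcal E). \tag{15}$$

**Proof of Theorem 4.1 (iii).** Fix an integer $r$ with $cr>2p+2m+4$. Take $K=j$ and $n=\lceil j^{2p+2}/\mu_{j-r}\rceil$, which grows faster than any power of $j$. By Lemma 6.6 we may also suppose that $|a_{j-r}|\ge j^{-p}/2$. Then

$$\theta_{j-r}^2\ge j^2/8,\qquad s_j\le Cj^{2p+2-cr}=o(j^{-2m-2}).$$

Let $h_j<1/2$. If $k<j-r$, then (14) gives $\mathrm{RSS}(h)-\mathrm{RSS}(h^*)\ge3y_{j-r}^2/16$. With probability tending to one this exceeds $3(j+C)$, and $h^*$ is preferred to $h$ by (8). If $k\ge j-r$, the same argument shows that $h^*$ is preferred as soon as $3y_j^2/16>3(r+C)$.

Thus, for a large constant $A$,

$$P_X(\mathcal E)\ge P_X(A/2\le|y_j|\le A)-o(1).$$

Since $\theta_j\to0$, this is bounded away from zero. The threshold in (15) tends to infinity, which proves the result. ∎

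**Proof of Theorem 5.1 (ii).** Choose $R_1<\liminf\mu_j/\mu_{j+1}$ with $R_1^q>e/2$, and let $0<\epsilon<1$. Take $K=\lceil(1+\epsilon)j\rceil$, $A=j$, and any $n$ with $j^{2m+4}\le n<(j+1)^{2m+4}$. For PCR this covers all large $n$. We have $s_j\le R_1^{-j}$, so that $A|\theta_j|\to0$.

Let $\tilde P$ be obtained from $P_X$ by giving $z_1,\dots,z_K$ the variance $2+\epsilon$. We still have $|z|^2/n\to1$. By (14), if $h_j<1/2$ then, for any fixed $r\ge1$,

$$\mathrm{RSS}(h)-\mathrm{RSS}(h^*)\ge(1-2C\vartheta^r)\sum_{i=k+r}^{K-r}y_i^2.$$

Under $\tilde P$ these $y_i^2$ are independent and stochastically larger than $(2+\epsilon)\chi_1^2$, and $K-k\ge\epsilon j$. Take $r$ large. Chernoff's bound and a union over $k<j$ show that, with $\tilde P$-probability tending to one, the right side is at least $(2+\epsilon/2)(K-k)$ for all $k<j$. By (8) and (14), $h^*$ is then preferred to every such $h$. Hence $\tilde P(\mathcal E)\to1$.

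The Kullback–Leibler divergence of $\tilde P$ from $P_X$ is $K\{1+\epsilon-\log(2+\epsilon)\}/2$. It is also at least $\tilde P(\mathcal E)\log(1/P_X(\mathcal E))-\log2$. Therefore $P_X(\mathcal E)\ge(2/e)^{j/2}e^{-C'\epsilon j}$ for large $j$, with an absolute constant $C'$. By (15),

$$M_n(q)\ge c\,j^{-q(m+2)}(2R_1^q/e)^{j/2}e^{-C'\epsilon j},$$

which tends to infinity when $\epsilon$ is small. ∎

**Proof of Theorem 4.2.** We have $\mathrm{GML}(h)=Q(h)e^{\Psi(h)/n}$, where $Q(h)=\sum c_jy_j^2$ and $\Psi(h)=-\sum\log c_j$. Let a dot denote the derivative with respect to $\log\tau$, and put $t=t(h)$ and $\tilde c=n^{-1}\sum c_j^2=1+t/n$. Differentiation gives $\dot c_j=(1-\bar h)c_j(c_j-\tilde c)$. Since $\sum c_j(c_j-\tilde c)=0$, we obtain

$$\dot\Psi=(1-\bar h)t\ge t/2,\qquad\dot t=2(1-\bar h)\sum c_j(c_j-\tilde c)^2\le2(1-\bar h)\sum c_j(c_j-1)^2\le2t.$$

Fix $\tau_0>0$, with filter $h^0$. If $h^0$ is not admissible, then $\hat\tau<\tau_0$ and the bound (17) below is trivial. Otherwise let $t_0=t(h^0)$. For each fixed $j$ we have $s_j\to\infty$, hence $c_j^0\to0$, so that $t_0\to\infty$ almost surely. For $\tau\ge\tau_0$ we have $\dot\Psi\ge t_0/4+\dot t/8$, and therefore

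$$\Psi(h)-\Psi(h^0)\ge\frac{t_0}4\log\frac\tau{\tau_0}+\frac{t-t_0}8. \tag{16}$$

We shall prove that, for all $x\ge1$,

$$P_X(\hat\tau\ge x\tau_0)\le Ce^{-c\ell},\qquad\ell=\frac{t_0}4\log x, \tag{17}$$

with constants depending only on $B^*=1+\|\alpha\|_m^2/\tau_0$. As $t_0\to\infty$ and $\tau_0$ is arbitrary, (17) implies that $\hat\tau\to0$ in probability and that all its conditional moments are $O_P(1)$. Lemma 6.5 then gives the theorem.

By (16), the event in (17) implies that some admissible $h\ge h^0$ satisfies

$$Q(h)\le Q(h^0)\exp\Big\{-\frac{\ell+(t-t_0)/8}n\Big\}. \tag{18}$$

For $j>n/2$ we have $h_j\le2d_n/n\le1/4$. Thus every admissible filter has $Q(h)\ge Q_-:=\frac34\sum_{j>n/2}y_j^2$, which is stochastically larger than $\frac34\chi^2_{\lceil n/2\rceil}$. As in the proof of Lemma 6.5, $Q(h^0)\le2(|z|^2+B^*)$. Let $M$ be a large absolute constant.

Suppose first that $\ell>Mn$. Then (18) requires $Q(h^0)\ge ne^{\ell/(2n)}$ or $Q_-\le ne^{-\ell/(2n)}$. The first event has probability at most $\exp(-cne^{\ell/(2n)})$, and the second at most $(3e^{1-\ell/(2n)})^{n/4}$. Both are bounded by $e^{-c\ell}$.

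Suppose now that $\ell\le Mn$. We may assume that $Q(h^0)\ge n/4$, since $P_X(Q_-<n/4)\le e^{-cn}\le e^{-c\ell/M}$. As $t\le n$ and $1-e^{-u}\ge u/(1+u)$ for $u\ge0$, (18) yields

$$Q(h^0)-Q(h)\ge g\,(\ell+t-t_0)$$

for an absolute constant $0<g<1/2$.

On the other hand, $(1-h_j)/(1-h_j^0)$ is nondecreasing in $j$ and at most one. Using $\sum(c_j^0-c_j)=0$ and summation by parts, we get

$$Q(h^0)-Q(h)\le W+8S+2B^*,$$

where

$$W=\sum_j(c_j^0-c_j)(z_j^2-1),\qquad S=\max_k\Big|\sum_{j\ge k}(1-h_j^0)\theta_jz_j\Big|.$$

Doob's inequality gives $P_X(S>u)\le2e^{-u^2/(2B^*)}$, so that $P_X(8S+2B^*\ge g\ell/2)\le Ce^{-c\ell}$.

By Lemma 6.1, the process $W$, indexed by $t-t_0$, satisfies the increment condition of Lemma 6.2 with an absolute constant. It also satisfies $\log E_Xe^{\xi W}\le2\xi^2(t-t_0)$ for $0<\xi\le1/8$. Lemma 6.2 with $\xi=g/4$ and $g'=g/2$ gives

$$P_X[\sup\{W-g(t-t_0)\}\ge g\ell/2]\le Ce^{-c\ell}.$$

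This proves (17) and the theorem. ∎
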